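\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Deep Binarized Networks with Random Gaussian Weights: How Much Distortion Is Unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three basic questions about a random network used as an embedding are: (i) how its distortion grows with the depth; (ii) which data are hardest for it; and (iii) how its neurons should be divided among the layers. Giryes, Sapiro and Bronstein showed that one Gaussian layer of width $m$, followed by the sign function, embeds a spherical set of Gaussian mean width $\omega$ into the Hamming cube with distortion $O(m^{-1/6}\omega^{1/3})$. They left open how to apply this result consecutively. We study the composition of $L$ such binarized layers, with input angles estimated from output Hamming distances by the best nondecreasing decoder. For equal widths and $C\le\omega\le\sqrt m$, we prove that the worst-case expected distortion is, up to absolute constants,
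$\min\{1,(\pi/2)^L(\omega^2/m)^{1/6+2^{-L}/3}\}$.
Thus the exponent $1/6$, although loose for one layer, is the best one that holds at every depth. Approximately sparse vectors in high enough dimension attain the bound. For unequal widths above a threshold polynomial in $L$, an explicit recursion gives the worst-case distortion within a factor $O(L)$. It identifies the optimal widths at fixed depth, and shows that widening the first layer can destroy the embedding.
\end{abstract}

\section{Introduction}

Networks with random weights are the starting point of training and a convenient model for studying what an architecture does to its data. Giryes, Sapiro and Bronstein \cite{GSB} brought the tools of one-bit compressed sensing to this model. Their first theorem concerns the map $x\mapsto\sgn(f(Mx))$, where $M$ is a Gaussian matrix with $m$ rows and $f$ is an activation such as the rectified linear unit (ReLU). It states that, on a subset $K$ of the sphere with Gaussian mean width $\omega$, Hamming distances at the output reproduce angles at the input up to an error
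\begin{equation}\label{eq:gsb}
\delta\le C\,m^{-1/6}\omega^{1/3}.
\end{equation}
They point out twice \cite[Sections II and IV]{GSB} that this result cannot be iterated, and that a version whose input and output carry the same metric would be needed.

In this work we determine what happens when the map is iterated. There are two reasons to do so. The composition is itself a standard object, namely a deep threshold (or binarized) network. It also tests the premise that a small mean width of the input is enough to control a whole network. We first recall what is known.

Plan and Vershynin proved the tessellation theorem behind \eqref{eq:gsb}, which asks for $m\gtrsim\delta^{-6}\omega^2$ hyperplanes \cite{PV}. Oymak and Recht refined it using covering numbers and local mean widths \cite{OR}. For general sets their bound gives $\delta^{-4}\omega^2$, up to logarithms. So \eqref{eq:gsb} is not tight for a single layer.

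Dirksen, Mendelson and Stollenwerk showed that $\delta^{-3}\omega^2$ shifted hyperplanes may be necessary \cite{DMS}. Dirksen and Strachan obtained such an example on the sphere \cite{DS}. Both examples rest on a small ball of high dimension, and we borrow this idea. Yi \emph{et al.} proved lower bounds for binary embeddings of finite sets \cite{YCP}. None of these works analyzes a composition of layers.

Amari derived the law by which a wide random threshold layer transforms Hamming distances \cite{Amari}. Das \emph{et al.} \cite{Das} and Jonasson \emph{et al.} \cite{JSZ} showed that a deep sign network decorrelates a fixed pair of inputs, with consequences for learnability and noise sensitivity.

Leroux and Rademacher \cite{LR} come closest to our setting. They compose Gaussian sign layers to sketch a finite set, estimate distances through the iterated law, and give sufficient widths proportional to the logarithm of the number of points. We use the same network and the same type of decoder. We are not aware of earlier bounds, upper or lower, for this composition in terms of the mean width.

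The ReLU results of \cite{GSB}, which involve no binarization, were corrected by Gulcu and Gungor \cite{GG} and sharpened by Xia and Zhou \cite{XZ}. We do not study them here.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:equal}) is a matching pair of upper and lower bounds. For $L$ binarized layers of width $m$ and $C\le\omega\le\sqrt m$, the worst-case expected distortion, after the best nondecreasing decoding, is of order
\begin{equation}\label{eq:main}
\min\Big\{1,\Big(\frac\pi2\Big)^{L}\Big(\frac{\omega^2}{m}\Big)^{\alpha_L}\Big\},\qquad
\alpha_L=\frac16+\frac{1}{3\cdot2^{L}}.
\end{equation}
The constants are absolute and there are no logarithmic factors. The exponents are $\frac13,\frac14,\frac5{24},\frac3{16},\dots$, and they decrease to the exponent $\frac16$ of \eqref{eq:gsb}. Hence that exponent can be improved at each fixed depth, but not at all depths simultaneously. For $L=1$ the lower bound is essentially that of \cite{DS}. Our contribution is the case $L\ge2$.

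The mechanism is the following. The first layer turns a small high-dimensional cap into about $e^{H}$ distinct codes, where $H=(m\omega)^{2/3}$. These codes are close together and do little harm. Each later layer, however, roughly takes the square root of small Hamming distances, so the codes drift apart while their number stays the same. Among $e^H$ well-spread codes, one has a spurious correlation of order $\sqrt{H/m}=m^{-1/6}\omega^{1/3}$ with the code of an unrelated point.

The paper proceeds as follows. Section~\ref{sec:layer} describes one layer through two quantities, the entropy and the mean width of its output. Section~\ref{sec:net} propagates them through a network with arbitrary widths and constructs the extremal set. Section~\ref{sec:depth} derives \eqref{eq:main} and shows that approximately sparse vectors attain it. Section~\ref{sec:widths} studies the choice of the widths, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

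\section{Entropy and Mean Width of a Single Layer}
\label{sec:layer}

Throughout, $\norm{\cdot}$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences. As in \cite{GSB}, the mean width of a set is
\[
\omega(K)=\E\sup_{x,y\in K}\ip{\xi}{x-y},
\]
with $\xi$ standard Gaussian. We set $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise. Every activation $f$ allowed in \cite{GSB} satisfies $\sgn\circ f=\sgn$. A \emph{layer} of width $m$ is therefore the map
\[
g(x)=m^{-1/2}\sgn(Mx),
\]
where the rows $\xi_1,\dots,\xi_m$ of $M$ are independent standard Gaussian vectors. Its outputs are unit vectors, which we call \emph{codes}.

Let $d(x,y)=\angle(x,y)/\pi$, and let $d_H$ be the fraction of coordinates in which two codes differ. For unit vectors, $\norm{x-y}/\pi\le d(x,y)\le\norm{x-y}/2$, and
\begin{equation}\label{eq:bin}
m\,d_H(g(x),g(y))\sim\Bin(m,d(x,y)).
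\end{equation}
For two codes $u,v$,
\begin{equation}\label{eq:phi}
d_H(u,v)=\tfrac14\norm{u-v}^2=\phi(d(u,v)),
\end{equation}
where $\phi(t)=\sin^2(\pi t/2)$. In particular $d(u,v)\ge\frac2\pi\sqrt{d_H(u,v)}$. The function $\phi$ is increasing on $[0,1]$, with Lipschitz constant
\[
\lambda=\pi/2.
\]

The mean width alone is not enough to pass from one layer to the next. We also keep track of the number of codes.

\begin{thm}\label{thm:up1}
Let $K\subset\Sph^{n-1}$ be compact. Let $w\ge1$ and $h\in[1,\infty]$ satisfy $\omega(K)\le w$ and $\log|K|\le h^2$. Put $h'=\min\{h,(mw)^{1/3}\}$. Then
\begin{gather}
\E\log|g(K)|\le C(mw)^{2/3},\label{eq:u1}\\
\E\,\omega(g(K))\le C\sqrt{wh'},\label{eq:u2}\\
\E\sup_{x,y\in K}|d_H(g(x),g(y))-d(x,y)|\le C\sqrt{wh'/m}.\label{eq:u3}
\end{gather}
\end{thm}

For the converse, call a finite subset $T$ of a sphere an \emph{$(h,w)$-packing} if $|T|\ge e^{h^2}$ and $d(x,y)\ge w/h$ for all distinct $x,y\in T$. By Sudakov's inequality, its mean width is at least $cw$. Decreasing $w$ preserves the property.

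\begin{thm}\label{thm:low1}
There are absolute constants $a,b,c_2\in(0,1/40]$ with the following property. Let $T$ be an $(h,w)$-packing with $0<w\le\sqrt m$, and suppose that $h'=\min\{h,a(mw)^{1/3}\}\ge1$.

(i) With probability at least $1-e^{-h'^2}$, the set $g(T)$ contains at least $e^{h'^2}$ codes at pairwise Hamming distance at least $bw/h'$. These codes form an $(h',\frac2\pi\sqrt{bwh'})$-packing.

(ii) For every fixed unit vector $v$, with probability at least $0.99$,
\[
\max_{x\in T}|d_H(g(x),g(v))-d(x,v)|\ge\frac{c_2\sqrt{wh'}-3}{\sqrt m}.
\]
\end{thm}

The proofs are in Appendices~\ref{app:up} and \ref{app:low}. Both theorems express the same rule. A layer passes at most about $(mw)^{2/3}$ units of entropy, and the new mean width is the geometric mean of the old one and the square root of the entropy that passes. Theorem~\ref{thm:low1} needs no structure beyond separation, which is what allows us to iterate it.

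\section{Embedding of the Entire Binarized Network}
\label{sec:net}

Let $g_1,\dots,g_L$ be independent layers of widths $m_1,\dots,m_L$. Let $G_0$ be the identity, and put
\[
G_\ell=g_\ell\circ\dots\circ g_1,\qquad d_\ell(x,y)=d_H(G_\ell(x),G_\ell(y)).
\]
Even at infinite width, $d_L$ is a nonlinear function of $d$ when $L\ge2$. We do not count this deterministic effect as an error. The \emph{distortion} of the network on $K$ is
\[
\delta_L(K)=\inf_{\Psi}\sup_{x,y\in K}|\Psi(d_L(x,y))-d(x,y)|,
\]
where $\Psi$ ranges over all nondecreasing functions. It may depend on $K$ and on the weights. A constant $\Psi$ gives $\delta_L\le1/2$. The worst case is
\[
\Delta_L(\omega)=\sup\{\E\,\delta_L(K):\ \omega(K)\le\omega\},
\]
over compact subsets of spheres of all dimensions.

Starting from $w_0=\omega$ and $h_0=\infty$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
h_\ell=\min\{h_{\ell-1},(m_\ell w_{\ell-1})^{1/3}\},\qquad w_\ell=\sqrt{w_{\ell-1}h_\ell},\\
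\eps_\ell=\lambda^{\ell-1}w_\ell/\sqrt{m_\ell}.
\end{gathered}
\end{equation}
Suppose that $w_{j-1}\le h_{j-1}$. If $m_j\ge w_{j-1}^2$, then $w_{j-1}\le w_j\le h_j$. Otherwise both $h_j$ and $w_j$ exceed $\sqrt{m_j}$, and so $\eps_j>1$. By induction, if $\eps_1,\dots,\eps_i\le1$, then
\begin{equation}\label{eq:mono}
m_j\ge w_{j-1}^2\ \text{ and }\ w_{j-1}\le w_j\le h_j\quad(j\le i).
\end{equation}

Let $\Phi_\ell$ be the $(\ell-1)$-fold iterate of $\phi$.

\begin{thm}\label{thm:up}
Let $\omega\ge1$, and let $K\subset\Sph^{n-1}$ be compact with $\omega(K)\le\omega$. Then, for all widths and all $1\le\ell\le L$,
\[
\E\sqrt{\log|G_\ell(K)|}\le Ch_\ell,\qquad \E\,\omega(G_\ell(K))\le Cw_\ell,
\]
and
\[
\E\sup_{x,y\in K}|\Phi_L(d_L(x,y))-d(x,y)|\le C\sum_{\ell=1}^L\eps_\ell.
\]
\end{thm}

{\it Proof:} Put $W_\ell=\max\{1,\omega(G_\ell(K))\}$. Put $X_0=\infty$ and $X_\ell=\max\{1,\sqrt{\log|G_\ell(K)|}\}$ for $\ell\ge1$. Let
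\[
e_\ell(x,y)=|d_\ell(x,y)-d(G_{\ell-1}(x),G_{\ell-1}(y))|,
\]
and let $Y_\ell=\min\{X_{\ell-1},(m_\ell W_{\ell-1})^{1/3}\}$. Write $\E_\ell$ for the expectation over $g_\ell$. A layer cannot increase the number of points, so Theorem~\ref{thm:up1} gives an absolute constant $C_*\ge1$ with
\begin{gather*}
\E_\ell X_\ell\le\min\{X_{\ell-1},C_*(m_\ell W_{\ell-1})^{1/3}\},\\
\max\Big\{\E_\ell W_\ell,\ \sqrt{m_\ell}\,\E_\ell\sup_{K\times K}e_\ell\Big\}\le C_*\sqrt{W_{\ell-1}Y_\ell}.
\end{gather*}
Set $A=C_*^{9/2}$ and $B=C_*A^{1/3}$, so that $C_*\sqrt{AB}=A$. Assume that $\E W_{\ell-1}\le Aw_{\ell-1}$ and $\E X_{\ell-1}\le Bh_{\ell-1}$, which is true for $\ell=1$. Jensen's inequality bounds both $\E X_\ell$ and $\E Y_\ell$ by $Bh_\ell$. The Cauchy--Schwarz inequality then gives $\E W_\ell\le Aw_\ell$ and $\E\sup e_\ell\le Aw_\ell/\sqrt{m_\ell}$. The constants therefore do not grow with the depth.

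For $\ell\ge2$, \eqref{eq:phi} gives
\[
\Phi_{\ell-1}(d_{\ell-1}(x,y))=\Phi_\ell\big(d(G_{\ell-1}(x),G_{\ell-1}(y))\big).
\]
Since $\Phi_\ell$ is $\lambda^{\ell-1}$-Lipschitz, telescoping yields
\begin{equation}\label{eq:tele}
|\Phi_L(d_L(x,y))-d(x,y)|\le\sum_{\ell=1}^L\lambda^{\ell-1}e_\ell(x,y).
\end{equation}
Taking the supremum and the expectation finishes the proof. \hfill$\Box$

The next theorem shows that every term of the sum is needed. It does so by reversing the order of two angles at a common point, an error that no nondecreasing decoder can repair.

\begin{thm}\label{thm:low}
There are absolute constants $C_0\ge6$ and $c>0$ such that the following holds. Let $C_0\le\omega\le\sqrt{m_1}$. There is a compact set $K\subset\Sph^{n-1}$, depending only on $\omega$ and $m_1$, with $n\le m_1$, $\omega(K)\le\omega$, and the following property. Let $k\le L$ satisfy
\begin{equation}\label{eq:hyp}
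\min\{w_1,\sqrt{m_1},\dots,\sqrt{m_k}\}\ge C_0k,
\end{equation}
and put $\eps=\min\{1,\max_{j\le k}\eps_j\}$. With probability at least $2/5$ there are $x,x',y\in K$ such that
\[
d(x,y)\ge d(x',y)+c\eps\quad\text{but}\quad d_L(x,y)\le d_L(x',y).
\]
Consequently, $\E\,\delta_L(K)\ge c\eps/5$.
\end{thm}

{\bf Remark 1} \emph{Since $w_1=\omega^{2/3}m_1^{1/6}$, condition \eqref{eq:hyp} holds with $k=L$ whenever all widths are at least $(C_0L)^6$. The two theorems then determine $\Delta_L(\omega)$ within a factor $CL$.}

The set $K$ is explicit. With $a,b$ from Theorem~\ref{thm:low1}, put
\begin{equation}\label{eq:consts}
\gamma=(ab/4)^{3/2},\qquad\beta=a\gamma^{1/3},\qquad r=\frac{\pi\gamma\omega}{\beta h_1}.
\end{equation}
Then $\gamma/\beta=b/4$. Since $\omega\le h_1$, we have $r\le\pi b/4<1/4$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Let $U$ be a finite set of at least $e^{\beta^2h_1^2}$ unit vectors, orthogonal to $\mathbf e_1,\mathbf e_2$ and at pairwise Euclidean distance at least $1$. Define
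\begin{equation}\label{eq:K}
\begin{gathered}
T=\{\sqrt{1-r^2}\,\mathbf e_1+ru:\ u\in U\},\\
K=T\cup(-T)\cup\{\cos t\;\mathbf e_1+\sin t\;\mathbf e_2:\ t\in\mathbb R\}.
\end{gathered}
\end{equation}
Thus $K$ is a great circle with two small clusters next to it. Appendix~\ref{app:net} proves the reversal for every such $U$, and exhibits one for which $n\le m_1$ and $\omega(K)\le\omega$. It also shows that the bounds on the entropy and the mean width in Theorem~\ref{thm:up} are attained, for $\ell\le k$, as long as $\eps_1,\dots,\eps_\ell\le1$.

\section{The Role of Depth}
\label{sec:depth}

For equal widths the recursion can be solved. Both the factor $L$ and condition \eqref{eq:hyp} then disappear.

\begin{thm}\label{thm:equal}
Let all widths equal $m$, and let $3C_0\le\omega\le\sqrt m$. For every $L\ge1$,
\[
\Delta_L(\omega)\asymp\min\Big\{1,\ \lambda^L\Big(\frac{\omega^2}{m}\Big)^{\alpha_L}\Big\},\qquad\alpha_L=\frac16+\frac1{3\cdot2^L},
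\]
where $\asymp$ denotes equality up to absolute constant factors.
\end{thm}

{\it Proof:} Let $\eta=\omega^2/m\le1$. Since $h_1=(m\omega)^{1/3}\ge\omega$, induction gives
\[
h_\ell=h_1,\qquad w_\ell=\omega^{2^{-\ell}}h_1^{1-2^{-\ell}},\qquad\eps_\ell=\lambda^{\ell-1}\eta^{\alpha_\ell}.
\]
Thus $\eps_{\ell+1}\ge\lambda\eps_\ell$. The sum in Theorem~\ref{thm:up} is at most $C\eps_L$, which proves the upper bound.

For the lower bound, let $k$ be the first index with $\eps_k\ge1$, or $k=L$ if there is none. If $k\ge2$, then $\eps_{k-1}<1$ gives $\lambda^{k-2}\le\eta^{-1/3}$. This inequality also holds for $k=1$. Therefore
\[
\sqrt m\ge w_1=\omega\eta^{-1/6}\ge\omega\lambda^{(k-2)/2}\ge\omega k/3\ge C_0k.
\]
Theorem~\ref{thm:low} applies with $\eps=\min\{1,\eps_L\}$. \hfill$\Box$

At depths $1,2,3,4$, the width needed for a small distortion $\delta$ is thus of order $\omega^2$ times $\delta^{-3}$, $\delta^{-4}$, $\delta^{-24/5}$ and $\delta^{-16/3}$, respectively. Once $2^L\ge\log(m/\omega^2)$, the distortion is of order
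\[
\min\{1,\ \lambda^L m^{-1/6}\omega^{1/3}\}.
\]
Apart from $\lambda^L$, which is the Lipschitz constant of the decoder up to a factor $\lambda$, this is the expression in \eqref{eq:gsb}.

The situation is different for a fixed finite set with at least two points. There \eqref{eq:tele} and Hoeffding's inequality give the bound $C\lambda^L\sqrt{\log|K|/m}$, whose exponent does not depend on the depth. Such a set keeps its angles until the depth is about $\log m/(2\log\lambda)$. A worst-case set of bounded mean width loses them at one third of that depth.

The worst case occurs in a standard data model, the approximately sparse vectors
\[
K_s=\{x\in\Sph^{n-1}:\norm{x}_1\le\sqrt s\}.
\]

\begin{cor}\label{cor:sparse}
Let all widths equal $m$. If $s\ge9C_0^2$ and $s\log n\le m\le\sqrt n$, then for every $L\ge1$,
\[
\E\,\delta_L(K_s)\asymp\min\Big\{1,\ \lambda^L\Big(\frac{s\log n}{m}\Big)^{\alpha_L}\Big\}.
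\]
\end{cor}

{\it Proof:} Put $\omega=\sqrt{s\log n}$. We have $\omega(K_s)\le2\sqrt s\,\E\norm{\xi}_\infty\le4\omega$. The upper bound follows from Theorem~\ref{thm:equal}, and is trivial if $4\omega>\sqrt m$.

For the lower bound it suffices to place a set \eqref{eq:K} inside $K_s$. Let $q=\lceil h_1^2/\log n\rceil$. Since $\log n\le h_1^2\le m$, we have $q\le2h_1^2/\log n$ and $q\le\sqrt n$. By \cite[Lemma 10.12]{FR}, there are at least $((n-2)/(4q))^{q/2}$ subsets of $\{3,\dots,n\}$ of size $q$ whose pairwise intersections have fewer than $q/2$ elements. As $n\ge s^2\ge10^5$, this number is at least $n^{q/8}\ge e^{\beta^2h_1^2}$. Take for $U$ the normalized indicators of these subsets. Every point of \eqref{eq:K} then has $\ell_1$ norm at most
\[
\max\{\sqrt2,\ 1+r\sqrt q\}\le1+\tfrac14\sqrt{2s}\le\sqrt s.
\]
The proof of Theorem~\ref{thm:equal} now applies to this set. \hfill$\Box$

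\section{The Role of the Layer Widths}
\label{sec:widths}

Equal widths are not the best choice. A wide first layer resolves details finer than the target accuracy, and the later layers amplify them. It is better to discard those details at once.

\begin{cor}\label{cor:arch}
Let $0<\delta<1$.

(i) Let $\omega\ge1$ and $t=c\lambda^{-L}\delta$, with $c$ small enough. The widths $m_\ell=\lceil\omega^2t^{-4+2^{1-\ell}}\rceil$ give $\Delta_L(\omega)\le\delta$.

(ii) Let $C_0\le\omega\le\sqrt{m_1}$, and let all widths be at least $(C_0L)^6$. If $\Delta_L(\omega)\le\delta\le c$, then
\[
m_\ell\ge c\,\omega^2\delta^{-4+2^{1-\ell}}\quad\text{for every }\ell\le L.
\]
\end{cor}

{\it Proof:} (i) We have $h_\ell\le h_1\le2\omega/t$, and hence $w_\ell\le2\omega t^{-1+2^{-\ell}}$. So $\eps_\ell\le2\lambda^{\ell-1}t$, and Theorem~\ref{thm:up} applies.

(ii) By Theorem~\ref{thm:low}, all $\eps_j$ are at most $t=C\delta<1$. Then $w_j\ge\omega$ for all $j$, by \eqref{eq:mono}. Given $\ell$, there is $j\le\ell$ with $h_\ell=h_j=(m_jw_{j-1})^{1/3}$. For this $j$,
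\[
t\ge w_j/\sqrt{m_j}=w_{j-1}/h_j\ge\omega/h_\ell.
\]
So $h_\ell\ge\omega/t$ for every $\ell$. Induction in \eqref{eq:rec} gives $w_\ell\ge\omega t^{-1+2^{-\ell}}$, and we conclude using $m_\ell\ge w_\ell^2/t^2$. \hfill$\Box$

At fixed depth, the optimal widths are therefore of order $\omega^2\delta^{-3}$, $\omega^2\delta^{-7/2}$, $\omega^2\delta^{-15/4}$, and so on. Their exponent stays below $4$, whereas for equal widths it approaches $6$. The effect is already visible with two layers.

\begin{cor}\label{cor:two}
Let $C_0\le\omega\le\sqrt{m_1}$ and $m_1,m_2\ge(2C_0)^6$. Then $\Delta_2(\omega)$ is, up to absolute constants, the minimum of $1$ and
\[
\Big(\frac{\omega^2}{m_1}\Big)^{1/3}+\min\Big\{\Big(\frac{m_1\omega^2}{m_2^2}\Big)^{1/4},\Big(\frac{m_1\omega^4}{m_2^3}\Big)^{1/9}\Big\}.
\]
\end{cor}

{\it Proof:} The two summands are $\eps_1$ and $\eps_2/\lambda$. Apply Theorems~\ref{thm:up} and \ref{thm:low}. \hfill$\Box$

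Fix $m_2$ and write $\eta=\omega^2/m_2\le1$. The best first layer has width of order $\omega^2\eta^{-6/7}$ and gives distortion $\eta^{2/7}$. Widening it to $m_2$ gives the larger distortion $\eta^{1/4}$. Widening it to $m_2^3/\omega^4$ or more gives constant distortion. In this last regime each of the two layers, if applied directly to the data, would have distortion $O(\eta^{1/3})$, yet their composition fails.

\section{Discussion and Conclusion}
\label{sec:conc}

We have found how far the binary embedding theorem of \cite{GSB} can be extended to a deep network. A small input mean width does control every layer, but the mean width does not stay small. With equal widths $m$ it can grow from $\omega$ to $(m\omega)^{1/3}$, and this growth is what lowers the exponent from $1/3$ to $1/6$. The agreement of the limit with \eqref{eq:gsb} is numerical. The sixth power in \cite{PV} comes from an estimate that was not optimized, whereas here it is forced by the composition.

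The results concern worst-case sets, networks that are binarized after every layer, and nondecreasing decoders of the Hamming distance. They do not apply to ReLU networks without binarization, or to decoders that inspect the codes themselves. For unequal widths, a factor of order $L$ remains between our two bounds. It would be interesting to close it, and to learn whether training the later layers can stop the amplification of fine details.

\appendices

\section{Proof of Theorem~\ref{thm:up1}}
\label{app:up}

We first collect the standard tools used in all three appendices \cite{LT,Tal,Ver}. Below, $\sigma_i$ are independent uniform signs.

\begin{prop}\label{prop:tools}
(a) (Sudakov) If $D$ contains $N$ points at pairwise Euclidean distance at least $r$, then $\omega(D)\ge cr\sqrt{\log N}$. Hence every bounded $D$ has an $r$-net, contained in $D$, with at most $\exp(C\omega(D)^2/r^2)$ points.

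(b) (Talagrand) If $D\subset[-1,1]^m$ consists of $N$ points at pairwise Euclidean distance at least $r$, then
\[
\E\max_{u\in D}\sum_i\sigma_iu_i\ge c\min\{r\sqrt{\log N},r^2\}.
\]

(c) (Chevet's inequality and Gaussian concentration) Let $D$ contain the origin and lie in the ball of radius $r$ about it. Let $A$ be a standard Gaussian matrix with $j$ rows, and $R=\sup_{x\in D}\norm{Ax}$. Then $(\E R^j)^{1/j}\le\omega(D)+Cr\sqrt j$.

(d) (Symmetrization) For a class of bounded functions $f$ and i.i.d.\ $\xi_i$, let $Z=\sup_f|\sum_i(f(\xi_i)-\E f)|$. Then
\begin{gather*}
\E Z\le2\,\E\sup_f\Big|\sum_i\sigma_if(\xi_i)\Big|,\\
\E\sup_f\Big|\sum_i\sigma_i(f(\xi_i)-\E f)\Big|\le2\,\E Z.
\end{gather*}
\end{prop}

We also use two elementary maximal inequalities. For $N$ fixed pairs of unit vectors, each at Euclidean distance at most $\rho$, the moment generating function of \eqref{eq:bin} gives
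\begin{equation}\label{eq:max1}
\E\max d_H(g(x),g(y))\le\rho+(\log N)/m.
\end{equation}
For $N$ fixed pairs of codes, each at Hamming distance at most $D$, \eqref{eq:phi} gives
\begin{equation}\label{eq:max2}
\E\max\ip{\xi}{u-v}\le\sqrt{8D\log N}.
\end{equation}

{\it Proof of Theorem~\ref{thm:up1}:} Put $h_*=(mw)^{1/3}$ and $H=h_*^2\ge1$.

{\bf Counting the codes:} If $w\ge h_*$, then $m\le H$ and \eqref{eq:u1} is trivial. Otherwise let $r=w/h_*<1$, and note that $mr=H$ and $mw=H^{3/2}$. Take an $r$-net $\mathcal N\subset K$ with $\log|\mathcal N|\le CH$.

Fix $x_0\in\mathcal N$. Let $K_0=\{x\in K:\norm{x-x_0}\le r\}$, let $P$ be the projection onto $x_0^\perp$, and let $z=Mx_0$. For $x\in K_0$ we have $\ip{x}{x_0}\ge1/2$, $\norm{Px}\le r$, and
\[
\ip{\xi_i}{x}=z_i\ip{x}{x_0}+\ip{\xi_i}{Px}.
\]
Suppose that $g(x)$ and $g(x_0)$ differ exactly on a set $S$ of $j\ge1$ coordinates. Then $|z_i|\le2|\ip{\xi_i}{Px}|$ for $i\in S$. Hence
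\[
\norm{z_S}\le2R_S,\qquad R_S=\sup_{x\in K_0}\norm{M_SPx},
\]
where $M_S$ consists of the rows in $S$. The variable $R_S$ is independent of $z$. Bounding the Gaussian density by its maximum gives $\Prob(\norm{z_S}\le t)\le(et^2/j)^{j/2}$. By Proposition~\ref{prop:tools}(c), the probability that $S$ occurs for some $x\in K_0$ is at most
\[
(4e/j)^{j/2}\,\E R_S^j\le\big(C(w/\sqrt j+r)\big)^j.
\]
There are at most $(em/j)^j$ sets of size $j$. Therefore
\begin{align*}
&\E\sum_{u\in g(K_0)}e^{m\,d_H(u,g(x_0))}\\
&\qquad\le1+\sum_{j\ge1}\Big[\Big(\frac{CH}j\Big)^{3j/2}+\Big(\frac{CH}j\Big)^{j}\Big]\le e^{C'H},
\end{align*}
with $C'$ absolute. The last step uses $\sum_j(t/j)^j\le e^t$ and $\sum_jy_j^{3/2}\le(\sum_jy_j)^{3/2}$.

Let $Q$ be the sum of the left-hand random variables over $x_0\in\mathcal N$. Jensen's inequality gives $\E\log Q\le CH$. Let $\pi_0(x)$ be a point of $\mathcal N$ nearest to $x$. Both $\log|g(K)|$ and $m\sup_xd_H(g(x),g(\pi_0(x)))$ are at most $\log Q$. This proves \eqref{eq:u1}, and also
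\begin{equation}\label{eq:res}
\E\sup_{x\in K}d_H(g(x),g(\pi_0(x)))\le Cr.
\end{equation}

{\bf The mean width:} Since $|g(K)|\le|K|$, we now have $\E\log|g(K)|\le Ch'^2$. If $w\ge h'$, then \eqref{eq:max2} gives $\E\,\omega(g(K))\le Ch'\le C\sqrt{wh'}$.

Assume that $w<h'$, and let $r=w/h'$. Since $h'^3\le mw$, we have $r^3\ge w^2/m$ and $h'^2/m\le r$. Put $r_i=2^ir$ for $0\le i\le I$, where $I$ is the first index with $r_I\ge2$. Choose $r_i$-nets $\mathcal N_i\subset K$ with $\log|\mathcal N_i|\le Cw^2/r_i^2$ and $|\mathcal N_I|=1$. Let $\pi_i$ be the nearest-point maps.

Estimate \eqref{eq:res} holds for this $r$. If $h'=h_*$, it was just proved, taking $\mathcal N_0=\mathcal N$. If $h'=h$, it follows from \eqref{eq:max1}, because $\log|K|\le h'^2\le mr$. There are at most $|g(K)|^2$ pairs $(g(x),g(\pi_0(x)))$. With $\xi$ independent of $M$, \eqref{eq:max2} and the Cauchy--Schwarz inequality give
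\[
\E\sup_x\ip{\xi}{g(x)-g(\pi_0(x))}\le C\sqrt r\,h'=C\sqrt{wh'}.
\]
There are at most $\exp(Cw^2/r_i^2)$ pairs $(\pi_i(x),\pi_{i+1}(x))$, each at distance at most $3r_i$. Since $w^2/(mr_i^2)\le r_i$, \eqref{eq:max1} bounds the expected largest Hamming distance between their codes by $Cr_i$. So
\[
\E\sup_x\ip{\xi}{g(\pi_i(x))-g(\pi_{i+1}(x))}\le Cw/\sqrt{r_i}.
\]
These terms sum to at most $Cw/\sqrt r=C\sqrt{wh'}$. As $\pi_I$ is constant, \eqref{eq:u2} follows.

{\bf The distortion:} For codes $u,v$, the indicator of $u_i\ne v_i$ equals $\sqrt m\,|u_i-v_i|/2$. Proposition~\ref{prop:tools}(d) and the contraction principle \cite[Theorem 4.12]{LT} bound the left side of \eqref{eq:u3} by
\[
\frac{2}{\sqrt m}\,\E\sup_{u,v\in g(K)}\sum_i\sigma_i(u_i-v_i)\le\frac{C}{\sqrt m}\,\E\,\omega(g(K)),
\]
where the last step replaces the signs by Gaussians. Now apply \eqref{eq:u2}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:low1}}
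\label{app:low}

A random hyperplane separates two points at distance $\theta$ with probability $\theta$. The following proposition gains a factor $t$ when the set is large and we accept an unbalanced split.

\begin{prop}\label{prop:split}
There is an absolute constant $c_1\in(0,1/16]$ with the following property. Let $t\ge1$ and $0<\theta\le1/t$. Let $T$ be a finite subset of a sphere with $|T|\ge e^{7t^2}$ and $d(x,y)\ge\theta$ for all distinct $x,y\in T$. With probability at least $c_1t\theta$, the function $x\mapsto\sgn\ip{\xi}{x}$ takes each of its two values on at least $e^{-7t^2}|T|$ points of $T$.
\end{prop}

{\it Proof:} Suppose first that no cap of angular radius $\pi/4$ centered in $T$ contains more than half of $T$. Let $q\le1/2$ be the fraction of $T$ with the less frequent sign, and let $X,X'$ be independent and uniform on $T$. Then
\[
\E\,2q(1-q)=\E\,d(X,X')\ge1/8.
\]
So $\E q\ge1/16$ and $\Prob(q\ge1/32)\ge1/16$, which suffices.

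Otherwise, a subset $T_0$ containing more than half of $T$ lies within angle $\pi/4$ of a point $x_0$. For $x\in T_0$, let $\tilde x=x/\ip{x}{x_0}-x_0$. This vector is orthogonal to $x_0$ and has norm at most $1$. Projection onto the unit ball is $1$-Lipschitz, so $\norm{\tilde x-\tilde y}\ge\norm{x-y}\ge\theta$ for $x\ne y$. Moreover,
\[
\sgn\ip{\xi}{x}=\sgn(z+Y_x),\qquad z=\ip{\xi}{x_0},\quad Y_x=\ip{\xi}{\tilde x},
\]
and $z$ is independent of the family $(Y_x)$.

Let $N=\lceil e^{t^2}\rceil$ and $J=\lceil|T_0|/(100N)\rceil$. Then $J\ge e^{-7t^2}|T|$. Let $V_-$ and $V_+$ be the $J$-th smallest and the $J$-th largest of the values $Y_x$. It suffices to show that $V_-<-z<V_+$ with probability at least $ct\theta$.

Independently of $\xi$, sample $X_1,\dots,X_N$ from $T_0$ without replacement. Let $R=\max_iY_{X_i}-\min_iY_{X_i}$. Condition on the sample, and let $D$ be the diameter of $\{\tilde X_i\}$. Sudakov's inequality gives $\E R\ge ct\theta$. We also have $\E R\ge\sqrt{2/\pi}\,D$, while the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,R\le D^2$. By the Paley--Zygmund inequality,
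\[
\Prob(R\ge\E R/2)\ge\frac1{4(1+\pi/2)}>\frac1{11}.
\]
Next, with probability at least $1-1/50$, all the values $Y_{X_i}$ lie in $[V_-,V_+]$. With probability at least $0.997$, $|Y_{X_1}|\le3$.

So with probability at least $1/15$, the interval $[V_-,V_+]$ has length at least $ct\theta$ and meets $[-3,3]$. This event depends only on $(Y_x)$. On it, the interval contains a subinterval of $[-4,4]$ of length $\min\{1,ct\theta\}$. The independent variable $-z$ falls in that subinterval with probability at least another constant times $t\theta$. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:low1}:} Set $a=\sqrt{c_1}/10$ and $b=c_1a/9$. Put $h_*=(mw)^{1/3}\ge w$ and $\theta=w/h$. We use the Chernoff bound $\Prob(\Bin(m,p)\le mp/2)\le e^{-mp/8}$. The last sentence of (i) follows from the first by \eqref{eq:phi}.

{\bf Part (i) when $h\le h_*$:} Here $h'\ge ah$ and
\[
m\theta\ge h_*^2\ge h'^2/a^2\ge24h'^2.
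\]
Keep $\lceil e^{h'^2}\rceil$ points of $T$. They form at most $e^{2h'^2}$ pairs. By \eqref{eq:bin} and a union bound, with probability at least $1-e^{-h'^2}$ all their codes are at Hamming distance at least $\theta/2\ge aw/(2h')\ge bw/h'$.

{\bf Part (i) when $h>h_*$:} Now $h'=ah_*$. We build a tree of splits, in the spirit of the separating trees of \cite{MV}. Put
\[
t=h/h_*,\qquad p=c_1t\theta=c_1w/h_*,\qquad J=\lfloor mp/2\rfloor.
\]
Then $t>1$, $t\theta\le1$ and $mp=100h'^2$. Hence $J\ge0.49\,mp=49h'^2$. Also $7t^2J\le7c_1h^2/2\le h^2$.

Given $\sigma\in\{\pm1\}^J$, read the rows of $M$ in order while maintaining a current set, initially $T$. Say that a row \emph{splits} if each sign is taken on at least a fraction $e^{-7t^2}$ of the current set. Rows that do not split are skipped. At the $j$-th split, which occurs at a row $i_j$, keep only the points with $\sgn\ip{\xi_{i_j}}{x}=\sigma_j$. Call $\sigma$ \emph{complete} if $J$ splits occur. In that case stop, and let $x(\sigma)$ be one of the remaining points.

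Before the $J$-th split, the current set has at least $e^{h^2-7t^2(J-1)}\ge e^{7t^2}$ points. By Proposition~\ref{prop:split}, each new row splits with conditional probability at least $p$. So a fixed $\sigma$ is incomplete with probability at most $e^{-mp/8}$. By Markov's inequality, with probability at least $1-2e^{-mp/8}\ge1-e^{-h'^2}$, at least half of all sequences $\sigma$ are complete.

Fix such an $M$ and a code $u$, and let $\sigma$ be uniform. The index $i_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Therefore the signs $\sigma_j\sgn(u_{i_j})$ are independent and uniform, where we use $\sigma_j$ alone if there is no $j$-th split. For a complete $\sigma$, each negative sign marks a different coordinate in which $g(x(\sigma))$ and $u$ disagree. Hoeffding's inequality gives
\[
\Prob_\sigma\big(\sigma\text{ is complete},\ m\,d_H(g(x(\sigma)),u)\le J/4\big)\le e^{-J/8}.
\]
Take a maximal family of codes $g(x(\sigma))$ that pairwise differ in more than $J/4$ coordinates. The balls of radius $J/4$ around them cover the codes of all complete sequences. So the family has at least $e^{J/8}/2\ge e^{h'^2}$ members. Their pairwise Hamming distances exceed $J/(4m)\ge p/9=bw/h'$.

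{\bf Part (ii):} Let $Z$ be the maximum in (ii), and let $f_x(\xi)=\sgn\ip{\xi}{x}\sgn\ip{\xi}{v}$. Then
\[
2mZ=\max_{x\in T}\Big|\sum_i(f_x(\xi_i)-\E f_x)\Big|.
\]
By Proposition~\ref{prop:tools}(d) and $|\E f_x|\le1$,
\begin{equation}\label{eq:desym}
\E\max_{x\in T}\sum_i\sigma_if_x(\xi_i)\le4m\,\E Z+\sqrt m.
\end{equation}
The vectors $(f_x(\xi_i))_{i\le m}$ have the same Hamming distances as the codes $g(x)$. On the event in (i), whose probability exceeds $1/2$, at least $e^{h'^2}$ of them are at pairwise Euclidean distance at least $2\sqrt{bmw/h'}$. On this event, Proposition~\ref{prop:tools}(b) bounds the expectation over $\sigma$ in \eqref{eq:desym} from below by
\[
c\min\{\sqrt{mwh'},\ mw/h'\}=c\sqrt{mwh'},
\]
where we used $h'^3\le mw$. Off this event, that expectation is nonnegative. Thus $\E Z\ge(c_2\sqrt{wh'}-1)/\sqrt m$ for an absolute $c_2$.

Changing one row changes $Z$ by at most $1/m$. The bounded differences inequality gives $Z\ge\E Z-2/\sqrt m$ with probability at least $1-e^{-8}$. \hfill$\Box$

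\section{Proof of Theorem~\ref{thm:low}}
\label{app:net}

We first show that later layers, whatever their widths, cannot reliably undo a reversal.

\begin{prop}\label{prop:order}
Let $u,u',v$ be unit vectors with $d(u,v)\le d(u',v)$. Let $F$ be a composition of any number of independent layers. Then $d(F(u),F(v))\le d(F(u'),F(v))$ with probability at least $1/2$.
\end{prop}

{\it Proof:} For any triple, let $B(u,u',v)$ be the probability that the output inequality holds strictly, minus the probability that it fails. By rotation invariance, $B$ depends only on the Gram matrix of the triple. It changes sign when $u$ and $u'$ are exchanged. It suffices to prove that $B\ge0$ when $d(u,v)\le d(u',v)$. We use induction on the number of layers, the case of no layers being trivial.

Consider the first layer, of width $m$. Let $n_1,n_2,n_3$ count its rows that separate from $v$ only $u'$, only $u$, and both, respectively. These counts are multinomial, and their probabilities satisfy
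\[
p_1-p_2=d(u',v)-d(u,v)\ge0.
\]
They determine the Gram matrix of the three codes. Exchanging $n_1$ and $n_2$ corresponds to exchanging the codes of $u$ and $u'$. Let $B'(n_1,n_2,n_3)$ be the value of $B$ for the remaining layers. Then
\[
B=\sum_{n_1>n_2,\ n_3}\big[\Prob(n_1,n_2,n_3)-\Prob(n_2,n_1,n_3)\big]B'(n_1,n_2,n_3).
\]
The bracket is nonnegative because $p_1\ge p_2$. The factor $B'$ is nonnegative by induction, since $(n_2+n_3)/m<(n_1+n_3)/m$ are the Hamming distances of the codes of $u$ and $u'$ from the code of $v$. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:low}:} Let $K$ be as in \eqref{eq:K}. The constant $C_0$ is chosen last, large enough in terms of the other absolute constants. In particular, $\beta h_1\ge\beta C_0\ge1$.

{\bf The size of $K$:} Let $N=\lceil8\beta^2h_1^2\rceil\le9\beta^2h_1^2$. By Hoeffding's inequality, a maximal subset of $N^{-1/2}\{\pm1\}^N$ with pairwise Hamming distances above $1/4$ has at least $e^{N/8}$ points. We may take it as $U$. Then $n=N+2\le h_1^2\le m_1$, and
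\[
\omega(K)\le2\sqrt2+2r\sqrt N\le3+6\pi\gamma\omega\le\omega.
\]
The rest of the proof applies to any admissible $U$.

{\bf Propagating the cluster:} Replacing $h_0$ by $h_1$ does not change \eqref{eq:rec}, and we do so from now on. By \eqref{eq:consts}, $T$ is a $(\beta h_0,\gamma w_0)$-packing.

Let $i\le k$ be such that $\eps_1,\dots,\eps_i\le1$, and let $j\le i$. Suppose that $G_{j-1}(T)$ contains a $(\beta h_{j-1},\gamma w_{j-1})$-packing. By \eqref{eq:mono}, Theorem~\ref{thm:low1}(i) applies to it, with
\[
h'=\min\{\beta h_{j-1},\ a\gamma^{1/3}(m_jw_{j-1})^{1/3}\}=\beta h_j.
\]
The second parameter of the new packing is $\frac2\pi\sqrt{b\beta\gamma}\,w_j=\frac4\pi\gamma w_j\ge\gamma w_j$. Also $h_j\ge w_1\ge C_0k$, so the failure probabilities sum to at most $ke^{-(\beta C_0k)^2}\le0.01$. Thus, with probability at least $0.99$,
\begin{equation}\label{eq:pack}
G_i(T)\text{ contains a }(\beta h_i,\gamma w_i)\text{-packing}.
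\end{equation}
By Sudakov's inequality, this also proves the sharpness claimed at the end of Section~\ref{sec:net}.

{\bf A spurious correlation:} Let $\ell\le k$ be the first index with $\eps_\ell\ge\eps$. Then $\eps_j<\eps\le1$ for $j<\ell$, so \eqref{eq:pack} is available with $i=\ell-1$. Layer $\ell$ might be narrower than $w_{\ell-1}^2$, so we set
\begin{gather*}
\hat w=\min\{w_{\ell-1},\sqrt{m_\ell}\},\qquad\bar h=\min\{h_{\ell-1},(m_\ell\hat w)^{1/3}\},\\
\bar w=\sqrt{\hat w\bar h},\qquad s=\bar w/\sqrt{m_\ell}.
\end{gather*}
If $\hat w=w_{\ell-1}$, then $\bar h=h_\ell\ge\bar w=w_\ell\ge w_1$. Otherwise $\bar h=\bar w=\sqrt{m_\ell}$ and $s=1$. In both cases, by \eqref{eq:hyp},
\begin{equation}\label{eq:s}
\bar h\ge\bar w\ge C_0,\qquad\lambda^{\ell-1}s\ge\eps.
\end{equation}

Let $y=\mathbf e_2$ and $\rho_j(x)=\ip{G_j(x)}{G_j(y)}$. For $j\ge1$ we have $\rho_j(x)=1-2d_j(x,y)$. Let $\tau(t)=\frac2\pi\arcsin t$, so that $|\tau(t)|\le|t|$ and
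\[
1-2d(G_{j-1}(x),G_{j-1}(y))=\tau(\rho_{j-1}(x)).
\]
Condition on the first $\ell-1$ layers and on \eqref{eq:pack}. Apply Theorem~\ref{thm:low1}(ii) to the $(\beta h_{\ell-1},\gamma\hat w)$-packing in $G_{\ell-1}(T)$, with $v=G_{\ell-1}(y)$. Here $h'=\beta\bar h$. Put $c_3=c_2\sqrt{\beta\gamma}/2<1$. For $C_0$ large, with total probability at least $0.98$, some $x\in T$ satisfies
\[
|\rho_\ell(x)-\tau(\rho_{\ell-1}(x))|\ge2c_3s.
\]
Then $|\rho_j(x)|\ge c_3s$ for $j=\ell$ or for $j=\ell-1$. The index $j=0$ is excluded, because $T\perp y$. Almost surely $G_j(-x)=-G_j(x)$ on the finite set $T$. Hence, with probability at least $0.98$,
\begin{equation}\label{eq:big}
\max_{x\in T\cup(-T)}\rho_j(x)\ge c_3s\quad\text{for some }j\in\{\ell-1,\ell\},\ j\ge1.
\end{equation}

{\bf A reference point:} Let $\delta=c_3\eps/20$. Choose $x'$ on the circle in $K$ with $d(x',y)=1/2-\delta$. We claim that, with probability at least $0.98$,
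\begin{equation}\label{eq:small}
\rho_j(x')\le c_3s\quad\text{for all }j\in\{\ell-1,\ell\},\ j\ge1.
\end{equation}

Suppose first that $\ell\ge2$. By \eqref{eq:bin}, $\E\,e_j(x',y)\le1/(2\sqrt{m_j})$. So \eqref{eq:tele} and \eqref{eq:mono} give
\[
\E\,|\Phi_{\ell-1}(d_{\ell-1}(x',y))-d(x',y)|\le\sum_{j<\ell}\frac{\eps_j}{2w_j}\le\frac{\eps}{2C_0}.
\]
For $C_0$ large, this error is at most $\delta$ with probability at least $0.99$. The substitution $\rho=1-2t$ turns $\phi$ into $\tau^{-1}$. On this event, therefore,
\[
|\rho_{\ell-1}(x')|\le\tau^{\circ(\ell-2)}(4\delta).
\]
For $0\le t\le1/2$ we have $\tau(t)\le\lambda^{-1}(1+t^2)t\le0.8t$. Hence
\[
\tau^{\circ i}(t)\le\lambda^{-i}t\prod_{j\ge0}(1+0.64^j/4)\le3\lambda^{-i}t.
\]
Together with \eqref{eq:s}, this gives
\[
|\rho_{\ell-1}(x')|\le12\lambda^{2-\ell}\delta\le\tfrac{19}{20}c_3s.
\]
If $\ell=1$, we have instead $\tau(\rho_0(x'))=2\delta\le c_3s/10$.

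In both cases, given the earlier layers, $\rho_\ell(x')$ has mean $\tau(\rho_{\ell-1}(x'))\le\frac{19}{20}c_3s$ and variance at most $1/m_\ell$. By Chebyshev's inequality, with probability at least $0.99$ it exceeds its mean by at most $10/\sqrt{m_\ell}=10s/\bar w\le c_3s/20$. This proves \eqref{eq:small}.

{\bf Reaching the output:} By \eqref{eq:big} and \eqref{eq:small}, with probability at least $0.96$ there is a layer $1\le j\le\ell$ at which some $x\in T\cup(-T)$ satisfies $d_j(x,y)\le d_j(x',y)$. Take the first such layer, and the first such $x$ in a fixed ordering. This choice depends only on $g_1,\dots,g_j$, so the later layers are still independent Gaussian layers. By Proposition~\ref{prop:order} and \eqref{eq:phi}, we have $d_L(x,y)\le d_L(x',y)$ with conditional probability at least $1/2$.

The reversal thus reaches the output with probability at least $0.48$, while $d(x,y)=1/2=d(x',y)+\delta$. When it does, every nondecreasing $\Psi$ errs by at least $\delta/2$ on one of the two pairs. The theorem follows with $c=c_3/20$. \hfill$\Box$

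\end{document}
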